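# Charging Performance to Costs in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when every observation has a price and the learner minimizes its sampling cost plus a penalty for its recommendation. Harding and Kandasamy showed that their elimination policy DBCARE nearly matches their lower bounds on this risk, with either misidentification or simple regret as the penalty. We give a short proof of their upper bounds, for the same policy and the same parameters. If DBCARE retains the best arm and still errs, it has exhausted its budget, so the penalty can be charged to pulls already made. This reduces the analysis to two elementary lemmas. We recover the published constants under an explicit smallness condition on the price, and we show that two of the published inequalities are false with no such condition. The argument also removes a factor $\log K$ from the misidentification bound and improves the minimax factor for simple regret from $\log K$ to $\sqrt{\log K}$.

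## 1 Introduction

In Best Arm Identification (BAI), a learner samples from $K$ distributions in order to find the one with the largest mean. Most of the literature fixes either the number of samples [1] or the error probability [5]. Harding and Kandasamy [6] fix neither, and instead add the price of the samples to a penalty for the final choice. Their main result is that DBCARE, an elimination policy whose per-arm budget grows as arms are discarded, is nearly optimal for this objective.

Their proof works out which arms are eliminated before each budget expires. We show that this step can be skipped, for the following reason.

**Example (Advertising).** A firm compares two ads and loses one unit if it adopts the worse one. It runs a reliable sequential test, but guesses once the test has cost more than $1/e$. Whenever it guesses, its loss is at most $e$ times what it has already spent. A bound on the expected cost of the test therefore also bounds the expected loss from guessing, however close the two ads are.

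### 1.1 Model

We use the model of [6]. There are $K\ge2$ arms with means in $[0,B]$, labeled for the analysis so that $\mu_1\ge\dots\ge\mu_K$. Rewards are independent and $\sigma$-sub-Gaussian: a reward $X$ from arm $k$ satisfies $\mathbb E e^{\lambda(X-\mu_k)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. (The definition displayed in [6] records only an upper tail bound, but the proofs there use this standard one.)

Let $\mathcal M$ be the class of such models. Define
$$\Delta_k=\mu_1-\mu_k,\qquad \mathcal H(\nu)=\sum_{k=2}^K\Delta_k^{-2},\qquad \mathcal M_H=\{\nu\in\mathcal M:\mathcal H(\nu)\le H\}.$$
A policy $\pi$ makes $\tau$ pulls at cost $c>0$ each and recommends an arm $\hat I$. Its two risks are
$$\mathcal R_{\rm MI}(\pi,\nu)=\mathbb P(\mu_{\hat I}\ne\mu_1)+c\,\mathbb E\tau,\qquad \mathcal R_{\rm SR}(\pi,\nu)=\mathbb E\Delta_{\hat I}+c\,\mathbb E\tau .$$

**Prior work.** The lower bounds of [6] can be written using
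$$\Phi_w(x)=\begin{cases}\frac x4\log\frac{ew}{x},&x\le w,\\[2pt] \frac w4,&x>w,\end{cases}\qquad\qquad \rho=\big((K-1)\sigma^2c\big)^{1/3}.$$
They are
$$\mathrm{LB}_{\rm MI}(H)=\Phi_1(\sigma^2cH),\qquad \mathrm{LB}_{\rm SR}(H)=\Phi_{\Delta_2}(\sigma^2cH),\qquad \mathrm{LB}^\star_{\rm SR}=\tfrac38e^{-1/3}\rho .$$
The main results, Theorems 2 and 4 of [6], compare the risks of DBCARE with these quantities.

**This work.** We bound each risk directly by a logarithmic multiple of $\sigma^2c\,\mathcal H(\nu)$, plus the cost of pulling every arm once. The comparison with the lower bounds then follows from
$$x\le4\Phi_w(x)\quad\text{for }x\le w. \tag{1}$$

### 1.2 Summary of our contributions and results

**A shorter analysis.** The proof in [6] starts from a time-uniform confidence event and runs an induction over the arms to determine when they are eliminated. It then splits the arms at an instance-dependent index and compares the upper and lower bounds case by case. We need none of these steps. Our probabilistic tools are a fixed-sample Chernoff bound and, for simple regret only, one use of optional stopping.

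*Proof ideas.* Let $W$ count the pairs (epoch, rival arm) in which the rival survives alongside arm 1. Suppose arm 1 is never eliminated. Then $\tau\le K+2W$. Moreover, the policy can err only by stopping with some number $k\ge2$ of survivors, at an epoch $T$ beyond its budget $N^*(k)$, and in that case $W\ge(k-1)T$. For the two budgets of DBCARE, the inequality $T>N^*(k)$ gives, respectively,
$$1\lesssim cW\qquad\text{and}\qquad \sigma/\sqrt T\lesssim cW.$$
The left sides are the scales of the two penalties. So $W$ controls both the cost and the penalty, and $W$ can be bounded one arm at a time.

**Upper bounds.** For $\mathcal R_{\rm MI}$, the factor $760\log K$ of [6] becomes $500$. For $\mathcal R_{\rm SR}$, we recover all three bounds of [6], and the minimax factor $20\log K$ becomes $16\sqrt{\log K}$.

**Range of the parameters.** A footnote in [6] says that $c\ll1$ is implicitly assumed. Some such assumption is necessary, because two of the stated upper bounds can otherwise be negative (Appendix D). We obtain those two under $c\le\frac14$ for $\mathcal R_{\rm MI}$ and $c\le\frac14\min\{1,B,\sigma\}^6$ for $\mathcal R_{\rm SR}$. They are numerical consequences of our bounds (2) and (4), which need no such comparison of $c$ with $B$ and $\sigma$.

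**Lower bounds.** For completeness we include the lower bounds and their proof. That argument is due to [6].

### 1.3 Related work

**BAI.** Elimination procedures go back to Paulson [9] and Even-Dar et al. [5]. Counting pulls through fixed-sample tail bounds, as in our Lemma 1, is standard in regret analysis [8]. Our charging step is a version of the folklore conversion of a Las Vegas algorithm into a Monte Carlo algorithm by truncation and Markov's inequality. Balagopalan et al. [2] give a more refined reduction from fixed confidence to fixed budget.

**Cost of arm pulls.** The closest work is [6], to which the policy and its parameters are due. We know of no other analysis of DBCARE. Chick et al. [4] review the older literature on selection with sampling costs. Russo and Pacchiano [10] analyze a truncated elimination rule in a Bayesian setting. As in Lemma 1, they compare the best arm with each rival separately and keep the gap-dependent factor in the union bound.

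**Adaptively selected means.** Russo and Zou [11] bound the bias of a selected mean at a fixed sample size. Shin et al. [12] treat stopping times using exponential supermartingales, first bounding an error normalized by the sample size and then removing the normalization. Our Lemma 2 and its application follow that pattern. Their normalized bounds require an iterated logarithm. We avoid it because we bound the *gap* of the selected arm, so each supermartingale can be tuned to a fixed number.

**Paper organization.** Section 2 illustrates the argument with two arms, and §3 states the general results. Appendix C proves the upper bounds, and Appendix D converts them to the constants of [6].

## 2 Two-Arm Setting

With two arms, DBCARE samples both until their empirical means separate or the number of epochs exceeds a budget $N$. Write $T$ for the last epoch and $\Delta$ for the gap. The corollaries below are the case $K=2$ of §3, with the parameters and the logarithmic factor $\Lambda$ defined there. We do not pursue the smaller constants that [6] derives separately for two arms.

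### 2.1 Probability of misidentification in the two-arm setting

Here $N=(2ec)^{-1}$. A run stopped by the budget has paid $2cT>1/e$, so its penalty is at most $e$ times its cost. Any other error requires the better arm to be eliminated, which is rare. It remains only to bound the expected length of the test.

**Corollary 2.1.** *If $c\le1/4$, DBCARE satisfies*
$$\mathcal R_{\rm MI}\le500\log\Big(\frac{2\log2}{ec^2}\Big)\mathrm{LB}_{\rm MI}(\Delta^{-2})+2c .$$

### 2.2 Simple regret in the two-arm setting

Here $N\asymp(\sigma/c)^{2/3}$, the epoch at which the statistical resolution $\sigma/\sqrt n$ meets the cost $cn$. A run stopped by the budget therefore satisfies both $\sigma/\sqrt T\lesssim cT$ and $\sigma/\sqrt T\lesssim(\sigma^2c)^{1/3}$. These inequalities lead to the two terms in the following minimum.

**Corollary 4.1.** *If $c\le1/4$, DBCARE satisfies*
$$\mathcal R_{\rm SR}\le\min\Big\{(25\Lambda+2)\frac{\sigma^2c}{\Delta^2},\ 3.5(\sigma^2c)^{1/3}\Big\}+3c .$$

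## 3 K-arm Setting

DBCARE takes a positive nonincreasing budget function $N^*$ on $\{2,\dots,K\}$ and a parameter $\delta>0$. Its thresholds are defined only when $\delta\le K$, which we assume throughout. Let $\hat\mu_k(n)$ be the average of the first $n$ rewards of arm $k$.

> **Algorithm 1 (DBCARE [6]).** Set $n=0$ and $S_0=[K]$. While $|S_n|>1$ and $n\le N^*(|S_n|)$:
>
> 1. Increase $n$ by one and pull each arm of $S_{n-1}$ once.
> 2. Set $e_n=2\sigma\sqrt{\log(Kn/\delta)/n}$.
> 3. Set $S_n=\{k\in S_{n-1}:\max_{i\in S_{n-1}}\hat\mu_i(n)-\hat\mu_k(n)\le e_n\}$.
>
> Return an arm $\hat I\in\arg\max_{k\in S_n}\hat\mu_k(n)$.

Our bounds involve
$$N=N^*(2),\qquad L=\log\frac{K(N+1)}{\delta},\qquad \Lambda=L+2\sqrt L+\sqrt2\le 2L+3 .$$
The theorems are numbered to match their counterparts in [6].

### 3.1 Probability of misidentification in the K-arm setting

**Lower bound.** Call $\nu\in\mathcal M$ *perturbable* if its arms are Gaussian with variance $\sigma^2$, $\Delta_2>0$, and $\mu_1+\Delta_K\le B$. The last condition keeps the alternative models of [6] inside $\mathcal M$.

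**Theorem 1** ([6])**.** *If some perturbable model has complexity $H$, then every policy satisfies $\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm MI}(\pi,\nu)\ge\mathrm{LB}_{\rm MI}(H)$.*

**Upper bound for $\mathcal R_{\rm MI}$.**

**Theorem 2.** *Let $\pi$ be Algorithm 1 with $N^*(k)=(kec)^{-1}$ and $\delta=c/(1+2cN\log K)$. For every $\nu\in\mathcal M$,*
$$\mathcal R_{\rm MI}(\pi,\nu)\le\min\Big\{(30\Lambda+3)\,\sigma^2c\,\mathcal H(\nu),\ \ 1.2+\frac{\log K}{e}\Big\}+Kc. \tag{2}$$
*In particular, if $c\le1/4$, then for every $H>0$,*
$$\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm MI}(\pi,\nu)\le500\log\Big(\frac{K\log K}{ec^2}\Big)\mathrm{LB}_{\rm MI}(H)+Kc. \tag{3}$$

Since $500<760\log2$, this implies Theorem 2 of [6].

### 3.2 Simple regret in the K-arm setting

**Lower bound.**

**Theorem 3** ([6])**.** *If some perturbable model has complexity $H$ and smallest gap $\Delta_2$, then every policy satisfies $\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm SR}(\pi,\nu)\ge\mathrm{LB}_{\rm SR}(H)$. If $B\ge2e^{1/6}\rho$, then every policy satisfies $\sup_{\nu\in\mathcal M}\mathcal R_{\rm SR}(\pi,\nu)\ge\mathrm{LB}^\star_{\rm SR}$.*

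**Upper bound for $\mathcal R_{\rm SR}$.**

**Theorem 4.** *Let $\pi$ be Algorithm 1 with*
$$N^*(k)=\frac3{2e}\Big(\frac{\sigma}{(k-1)c}\Big)^{2/3},\qquad \delta=\frac{c}{B+eK^{1/3}\log(K)N}.$$
*If $c\le1/4$, then for every $\nu\in\mathcal M$,*
$$\mathcal R_{\rm SR}(\pi,\nu)\le\Big(2+\big(8+19.6\sqrt{\log K}\big)\Lambda\Big)\sigma^2c\,\mathcal H(\nu)+Kc. \tag{4}$$
*In particular, if $c\le\frac14\min\{1,B,\sigma\}^6$ and $\sigma^2cH\le\Delta_2$, then*
$$\sup_{\nu\in\mathcal M_H}\mathcal R_{\rm SR}(\pi,\nu)\le550\log(K)\log\Big(\frac{K\log(K)B\sigma^{4/3}}{c^{5/3}}\Big)\mathrm{LB}_{\rm SR}(H)+Kc. \tag{5}$$
*Finally, without either condition on $c$,*
$$\sup_{\nu\in\mathcal M}\mathcal R_{\rm SR}(\pi,\nu)\le\min\Big\{4\log(K)(K\sigma^2c)^{1/3},\ 16\sqrt{\log K}\,\mathrm{LB}^\star_{\rm SR}\Big\}+(K+1)c. \tag{6}$$

Inequality (5) gives the first assertion of Theorem 4 of [6]. Inequality (6) gives the other two, since $\mathrm{LB}_{\rm SR}(H)\ge0$ and $16\sqrt{\log K}\le20\log K$.

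## 4 Conclusion

The budgets of DBCARE let it give up only after its spending has reached the scale of the penalty it risks. A single survival count therefore controls both terms of the risk, which gives a shorter proof and a better dependence on $K$.

**Future directions.** The remark at the end of Appendix D shows that the factor $\sqrt{\log K}$ in (6) is necessary for DBCARE. It would be interesting to find an equally simple policy that avoids this factor while retaining (4).

## A Results from Prior Works

The upper bounds use only the following textbook fact.

**Fact 1** (Chernoff bound and optional stopping; see [8])**.** *Let $(U_n)$ be an adapted process with $U_0=0$. Suppose each increment $V$ is independent of the past and satisfies $\mathbb Ee^{\lambda V}\le e^{\lambda^2\sigma^2}$ for all real $\lambda$. Then for $n\ge1$, $x\ge0$, real $\lambda$, and any bounded stopping time $T$,*
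$$\mathbb P\big(U_n\ge2\sigma\sqrt n\,x\big)\le e^{-x^2},\qquad \mathbb E\exp\big(\lambda U_T-\lambda^2\sigma^2T\big)\le1 .$$

The lower bounds use Lemma 1 of [7] combined with the Bretagnolle–Huber inequality [3, Lemma 4].

**Fact 2.** *Let $\nu,\nu'$ be Gaussian models with variance $\sigma^2$, under both of which a policy stops almost surely. Let $N_a$ be its number of pulls of arm $a$. Then*
$$\mathbb P_\nu(\hat I\ne1)+\mathbb P_{\nu'}(\hat I=1)\ge\frac12\exp\Big(-\sum_a\mathbb E_\nu[N_a]\frac{(\mu_a-\mu'_a)^2}{2\sigma^2}\Big).$$

## B Proof of Lower Bounds

*Proof of Theorems 1 and 3, following [6].* Take $w=1$ for misidentification and $w=\Delta_2$ for simple regret. Let $\nu$ be the perturbable model and let $t=\mathbb E_\nu\tau$. We may assume that $\mathbb E\tau$ is finite throughout $\mathcal M_H$.

The numbers $t/(H\Delta_a^2)$, $a\ge2$, sum to $t$, so some $a\ge2$ has $\mathbb E_\nu N_a\le t/(H\Delta_a^2)$. Raising $\mu_a$ by $2\Delta_a$ gives a model $\nu'\in\mathcal M_H$. The penalty is at least $w$ on $\{\hat I\ne1\}$ under $\nu$, and at least $w$ on $\{\hat I=1\}$ under $\nu'$. By Fact 2, the average of the two risks is at least
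$$\frac w4e^{-2t/(\sigma^2H)}+\frac{ct}2 .$$
The minimum of this expression over $t\ge0$ is $\Phi_w(\sigma^2cH)$.

For the minimax bound, take means $(e^{1/6}\rho,0,\dots,0)$. Then $w=e^{1/6}\rho$ and $\sigma^2cH=e^{-1/3}\rho$, so $\Phi_w(\sigma^2cH)=\mathrm{LB}^\star_{\rm SR}$. ∎

## C Upper Bounds for DBCARE

Fix $\nu\in\mathcal M$ and write $H=\mathcal H(\nu)$. Bounds involving $H$ are trivial when $H=\infty$. Draw all rewards in advance, so that $\hat\mu_j(n)$ is defined even after arm $j$ is eliminated. For $j\ge2$, put
$$a_j=\frac{\Delta_j^2}{4\sigma^2},\qquad Z_{j,n}=\frac{\sqrt n}{2\sigma}\big(\hat\mu_j(n)-\hat\mu_1(n)\big)+\sqrt{na_j}.$$
Note that $\sum_{j\ge2}1/a_j=4\sigma^2H$.

The centered random walk $U_n=2\sigma\sqrt n\,Z_{j,n}$ satisfies the hypothesis of Fact 1, for the filtration generated by the first $n$ rewards of all arms. Hence
$$\mathbb P(Z_{j,n}\ge x)\le e^{-x^2}\qquad(x\ge0). \tag{7}$$

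Let $T\ge1$ be the last epoch, which is a stopping time for this filtration. Define
$$F=\{1\notin S_T\},\qquad W_j=\#\{1\le n\le T:\ 1,j\in S_n\},\qquad W=\sum_{j\ge2}W_j .$$

**Counting pulls.** For $1\le n<T$, the loop condition gives $|S_n|\ge2$ and $n\le N^*(k)$ for all $2\le k\le|S_n|$. Hence $|S_n|\le\mathbf 1\{n\le N\}+\sum_{k=2}^K\mathbf 1\{n\le N^*(k)\}$. This yields the deterministic caps (compare Lemma 4 of [6])
$$T\le N+1,\qquad \tau=K+\sum_{n=1}^{T-1}|S_n|\le K+\Gamma,\qquad\text{where }\Gamma=N+\sum_{k=2}^KN^*(k). \tag{8}$$

On $F^c$ we have $W=\sum_{n=1}^T(|S_n|-1)$, so $\tau\le K+2W$. If moreover $\hat I\ne1$, then at least two arms survive, so the budget ended the run:
$$\text{on }F^c\cap\{\hat I\ne1\},\qquad k:=|S_T|\ge2,\qquad T>N^*(k),\qquad (k-1)T\le W. \tag{9}$$

Using (8) on $F$ and $\tau\le K+2W$ on $F^c$, any penalty $P\in[0,b]$ satisfies
$$\mathbb E[P+c\tau]\le Kc+2c\,\mathbb EW+(b+c\Gamma)\,\mathbb P(F)+\mathbb E[P\mathbf 1_{F^c}]. \tag{10}$$

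**Lemma 1 (Elimination and survival).** *Writing $\|X\|_2=(\mathbb EX^2)^{1/2}$, we have*
$$\mathbb P(F)\le\delta\min\Big\{2\sigma^2H,\ \frac{K-1}K\Big(1+\frac N2\Big)\Big\},\qquad \mathbb EW\le\|W\|_2\le4\Lambda\sigma^2H .$$

*Proof.* If arm $j$ eliminates arm 1 at epoch $n$, then $Z_{j,n}>\sqrt{\log(Kn/\delta)}+\sqrt{na_j}$. By (7),
$$\mathbb P(F)\le\frac\delta K\sum_{j\ge2}\ \sum_{1\le n\le N+1}\frac{e^{-na_j}}n .$$
The inner sum is at most $1/a_j$, and also at most $1+N/2$. This proves the first claim.

If $W_j\ge n\ge1$, then arms 1 and $j$ both survive epoch $n\le N+1$, so $Z_{j,n}\ge\sqrt{na_j}-\sqrt L$. Given $x\ge0$, apply this to the least integer $n>(\sqrt L+\sqrt x)^2/a_j$. Then (7) gives
$$\mathbb P\big(a_jW_j>(\sqrt L+\sqrt x)^2\big)\le e^{-x}.$$
So $a_jW_j$ is stochastically dominated by $L+2\sqrt{L\xi}+\xi$, where $\xi$ is a standard exponential variable. Since $\|\sqrt\xi\|_2=1$ and $\|\xi\|_2=\sqrt2$, we get $\|W_j\|_2\le\Lambda/a_j$. Sum over $j$ using the triangle inequality. ∎

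This lemma already suffices for misidentification.

*Proof of Theorem 2.* Here $c\Gamma\le(\frac12+\log K)/e$ and $c/\delta=1+(\log K)/e$. Therefore
$$1+c\Gamma\le1.2+\frac{\log K}e\le\frac{1.2\,c}\delta .$$
Together with (8), the first inequality gives the second bound in (2).

On $F^c\cap\{\hat I\ne1\}$, (9) gives $1<eckT\le2ecW$. Thus the last term of (10) is at most $2ec\,\mathbb EW$, and Lemma 1 gives
$$\mathcal R_{\rm MI}\le Kc+\big(8(1+e)\Lambda+2.4\big)\sigma^2cH .$$
This proves (2). The arithmetic leading to (3) is in Appendix D. ∎

Simple regret needs one more estimate.

**Lemma 2 (Gap of the recommended arm).** *Let $D=\Delta_{\hat I}\mathbf 1_{F^c}$. Then $\mathbb E[TD^2]\le4\sigma^2\log K$.*

*Proof.* For $j\ge2$, let $M_j=\exp\big(2\sqrt{Ta_j}\,Z_{j,T}-Ta_j\big)$. Fact 1 with $\lambda=\Delta_j/(2\sigma^2)$ gives $\mathbb EM_j\le1$.

On $F^c\cap\{\hat I=j\}$ we have $\hat\mu_j(T)\ge\hat\mu_1(T)$. Hence $Z_{j,T}\ge\sqrt{Ta_j}$ and $M_j\ge e^{Ta_j}$. It follows that on every outcome
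$$\exp\Big(\frac{TD^2}{4\sigma^2}\Big)\le1+\sum_{j\ge2}M_j .$$
The right side has expectation at most $K$, and Jensen's inequality gives the claim. ∎

*Proof of Theorem 4.* Put $\kappa=2e/3$. On $\{D>0\}$, (9) applies. Raising $T>N^*(k)$ to the power $3/2$, and separately using $T>N^*(K)$, gives
$$\frac\sigma{\sqrt T}\le\kappa^{3/2}c(k-1)T\le\kappa^{3/2}cW,\qquad \frac\sigma{\sqrt T}\le\sqrt\kappa\,\rho .$$
By Cauchy–Schwarz and Lemma 2,
$$\mathbb ED\le\big\|\sqrt T D\big\|_2\,\Big\|\frac{\mathbf 1\{D>0\}}{\sqrt T}\Big\|_2\le2\sqrt{\log K}\,\min\big\{\kappa^{3/2}c\|W\|_2,\ \sqrt\kappa\,\rho\big\}. \tag{11}$$
Comparison with an integral gives
$$\Gamma=N\Big(1+\sum_{i=1}^{K-1}i^{-2/3}\Big)\le N\big(3(K-1)^{1/3}-1\big).$$

If $c\le1/4$, then $3c\le e\log K$, so $B+c\Gamma\le c/\delta$. Inserting Lemma 1 and the first bound of (11) into (10), with $b=B$, gives
$$\mathcal R_{\rm SR}\le Kc+\big(8\Lambda+2+8\kappa^{3/2}\sqrt{\log K}\,\Lambda\big)\sigma^2cH .$$
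Since $8\kappa^{3/2}<19.6$, this proves (4).

For any $c$, (8) gives $\mathcal R_{\rm SR}\le\mathbb ED+B\,\mathbb P(F)+Kc+c\Gamma$. Since $B\delta\le c$, Lemma 1 gives $B\,\mathbb P(F)\le c+\frac{K-1}{2K}cN$. Using $cN=(\sigma^2c)^{1/3}/\kappa$ and the second bound of (11), we obtain
$$\mathcal R_{\rm SR}\le\gamma_K\rho+(K+1)c,\qquad \gamma_K=2\sqrt{\kappa\log K}+\frac1\kappa\Big(3-\frac{K+1}{2K(K-1)^{1/3}}\Big). \tag{12}$$
The arithmetic leading from (4) and (12) to (5) and (6) is in Appendix D. ∎

## D Constants and Range of the Parameters

Write $s=\sqrt{\log K}\ge\sqrt{\log2}$. By the definition of $\Lambda$,
$$L\le\alpha\ell\ \text{ and }\ \ell\ge\beta>0\quad\Longrightarrow\quad \Lambda\le\Big(\alpha+2\sqrt{\alpha/\beta}+\sqrt2/\beta\Big)\ell. \tag{13}$$

**Derivation of (3).** Let $\ell=\log\frac{K\log K}{ec^2}$. For $c\le1/4$ we have $\ell\ge\log(4K)>2$ and
$$e^{L-\ell}=\Big(\frac12+ec\Big)\Big(\frac1{\log K}+\frac1e\Big)<e .$$
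Hence $L\le1.5\ell$, and (13) gives $\Lambda\le4\ell$.

If $\sigma^2cH\le1$, then by (1) the first term of the minimum in (2) is at most $4(30\Lambda+3)\mathrm{LB}_{\rm MI}(H)\le486\,\ell\,\mathrm{LB}_{\rm MI}(H)$. Otherwise, the second term is at most $\log(4K)\le\ell=4\ell\,\mathrm{LB}_{\rm MI}(H)$.

**Derivation of (5).** Let $m=\min\{1,B,\sigma\}$ and $\ell=\log\big(K\log(K)B\sigma^{4/3}c^{-5/3}\big)$. From $c\le m^6/4$ we get
$$e^\ell\ge K\log(K)\,m^{7/3}c^{-5/3}\ge2\log(2)\,4^{5/3}>e^{2.6}.$$
The first of these inequalities, together with $c^{-1/2}\ge2m^{-3}$, also gives
$$e^{0.7\ell}\ge2(K\log K)^{0.7}m^{-1}c^{-2/3}\ge1.9K^{1/3}m^{-1}c^{-2/3}.$$

Next, $u=(\sigma/c)^{2/3}\ge4^{2/3}$. Therefore $N+1\le0.95u$, and
$$\frac c\delta=B+1.5K^{1/3}\log(K)\,u\le\frac{2B}mK^{1/3}\log(K)\,u .$$
Multiplying these bounds gives $e^L\le1.9K^{1/3}m^{-1}c^{-2/3}e^\ell\le e^{1.7\ell}$. By (13), $\Lambda\le3.87\ell$.

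Since $8+19.6s\le35.1s^2$ and $2\le1.2s^2\ell$, we conclude that
$$4\big(2+(8+19.6s)\Lambda\big)\le4(1.2+35.1\cdot3.87)s^2\ell<550s^2\ell .$$
Now (5) follows from (4) and (1).

**Derivation of (6).** From (12), $\gamma_2<3.49$, and $\gamma_K\le2.7s+1.66$ for all $K$. The first bound in (6) requires $\gamma_K\le4s^2(K/(K-1))^{1/3}$, which we check in three cases.

- For $K=2$, the right side exceeds $3.49$.
- For $K=3$, the right side exceeds $5$, while $\gamma_3<4.5$.
- For $K\ge4$, we have $2.7s+1.66\le4s^2$.

The same estimates, treating $K=2$ and $K\ge3$ separately, give $\gamma_K\le4.29s<16\cdot\frac38e^{-1/3}s$. This is the second bound in (6).

**Why a condition on $c$ is needed.** Take $K=2$, $c=1$ and $H>\sigma^{-2}$. The bound in Theorem 2 of [6] then equals $190\log(2)\log(2\log(2)/e)+3$, which is negative.

Next take $K=2$, $B=\sigma=\Delta_2=c\le1/4$ and $H=c^{-2}$, so that $\sigma^2cH=\Delta_2$. The first bound in Theorem 4 of [6] then equals
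$$\Big(137.5\log(2)\log\big(2\log(2)\,c^{2/3}\big)+3\Big)c,$$
which is also negative. That bound therefore needs a condition relating $c$ to $B$ and $\sigma$. We have not optimized the exponent $6$ in ours.

**Remark (The factor $\sqrt{\log K}$).** Fix $K,B,\sigma$, use the parameters of Theorem 4, and let $c\to0$. Put $n_0=\lfloor N^*(K)\rfloor+1$. Take Gaussian arms of variance $\sigma^2$ whose gaps all equal $\Delta=\sigma\sqrt{\log(K)/n_0}$.

By the Chernoff bound and the inequality $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, a given arm leads another by more than $e_n$ at an epoch $n\le n_0$ with probability at most $K^{1/4}\sqrt{\delta/(Kn)}$. So the probability of any elimination is $O(\sqrt{\delta n_0})=O(\sqrt c)$.

When no arm is eliminated, the policy returns the empirical leader after $n_0$ epochs. Its error probability therefore tends to
$$p_K=\mathbb P\Big(\max_{j\ge2}g_j>g_1+\sqrt{\log K}\Big),$$
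where the $g_j$ are independent standard normal variables. Since their maximum is asymptotic to $\sqrt{2\log K}$, we have $p_K\to1$ as $K\to\infty$.

The simple regret is thus $(p_K+o(1))\sqrt{\kappa\log K}\,\rho$, so (6) has the correct order for DBCARE. The same example shows that the intermediate estimate in Lemma 7 of [6], which has no such factor, fails for large $K$. Our Lemma 2 replaces that step.
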